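# BOUNDARY CONTROL WITH A MONOTONE BOUNDARY LAW: OPTIMALITY CONDITIONS WITHOUT GROWTH RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parabolic boundary control problems with $L^2$ data and a maximal monotone boundary law $\beta$. If $\beta$ is locally Lipschitz on $\mathbb R$, with arbitrary growth, there is an adjoint state with integrable conormal derivative whose boundary coefficient lies between the Dini derivatives of $\beta$. For every other maximal monotone graph with domain $\mathbb R$, this conclusion fails for some data. For arbitrary graphs we obtain a measure multiplier and locate its singular part.

## 1. INTRODUCTION

The subject of this paper is the adjoint system of control problems whose state solves

$$
\begin{aligned}
&y_t+Ay=0 &&\text{in } Q=\Omega\times(0,T),\\
&\frac{\partial y}{\partial\nu}+w=u+f,\quad w\in\beta(y) &&\text{on }\Sigma=\Gamma\times(0,T),\\
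&y(0)=y_0 &&\text{in }\Omega .
\end{aligned}\tag{1.1}
$$

The operator $A$ is symmetric and elliptic, $\Gamma=\partial\Omega$, and $\beta$ is a maximal monotone graph in $\mathbb R\times\mathbb R$. Since $u$, $f$ and $y_0$ are only square integrable, the state is in general unbounded.

Barbu [1, Theorem 1] obtained an adjoint state $p$ with $\partial p/\partial\nu\in L^1(\Sigma)$ and $\partial p/\partial\nu+\partial\beta(y^*)p\ni0$, where $y^*$ is the optimal state and $\partial\beta$ is Clarke's gradient. He assumed that $\beta$ is locally Lipschitz on $\mathbb R$ and that

$$
\beta'(r)|r|\le C(|\beta(r)|+r^2+1).\tag{1.2}
$$

This condition prevents the approximate multipliers from concentrating, and it excludes laws such as $\beta(r)=\sinh r$. Conditions of the same type occur in the monographs [2], [16].

For smooth nonlinearities, later work avoids growth conditions by using bounded states [3], [13], or by showing that optimal $L^2$ controls are bounded [4]. Neither applies to the present data. For obstacle-type problems, differentiability and strong stationarity are studied in [10], [5]; our results do not include these. Christof [6] treats an elliptic equation with the non-Lipschitz law $\operatorname{sgn}(r)|r|^\alpha$ in weighted spaces.

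Our results are as follows.

- Theorem 1 removes (1.2) and replaces Clarke's gradient by the smaller interval spanned by the Dini derivatives. It also admits laws that blow up sufficiently fast at a finite value of the state.
- Theorem 2 treats all maximal monotone graphs. The singular part of the multiplier is carried by the set where the state takes a value near which $\beta$ is not a Lipschitz function.
- Theorem 3 shows that the local Lipschitz hypothesis of Theorem 1 is necessary, unless the domain of $\beta$ is a single point.

The main tool is a bound for the multipliers in the dual of $H^{1/2,1/4}(\Sigma)$. The use of this space for parabolic boundary operators is classical [11]. Jarušek, Krbec, Rao and Sokołowski [10] used its Dirichlet space structure for the Signorini problem. Fixed point methods and differentials smaller than Clarke's are familiar in the control of ordinary differential equations; see Sussmann [15]. Theorem 3 draws on the critically sized holes of Cioranescu and Murat [7], and on the nonexistence phenomena for singular potentials studied by Orsina and Ponce [12].

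We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_k$ for the norm of $H^k(\Omega)$. The subscripts $\Gamma,\Sigma,Q$ indicate $L^2$ norms on these sets. The domain of $\beta$ is $D(\beta)$.

## 2. THE CONTROL SYSTEM AND ITS BOUNDARY SPACE

Let $\Omega\subset\mathbb R^N$ be a bounded, connected open set with smooth boundary. Let

$$
A=A_0+a_0,\qquad A_0y=-\sum_{i,j}(a_{ij}y_{x_i})_{x_j},
$$

where $a_0\in L^\infty(\Omega)$ and $(a_{ij})$ is symmetric, uniformly positive definite and of class $C^1(\overline\Omega)$. Denote by $a(\cdot,\cdot)$ the associated form on $H^1(\Omega)$, by $\partial/\partial\nu$ the conormal derivative, and by $S(t)$ the Neumann semigroup.

We shall use the trace inequality

$$
\|v\|_\Gamma^2\le C\|v\|\,\|v\|_1.\tag{2.1}
$$

We also recall that the Dirichlet problem for $\partial_t+A$, with source in $L^2(Q)$ and zero initial and boundary values, has its solution in $H^{2,1}(Q)$. Its conormal derivative therefore belongs to $L^2(\Sigma)$.

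Write $\beta=\partial j$ with $j$ convex and lower semicontinuous. Throughout, we assume

$$
f\in L^2(\Sigma),\qquad y_0\in L^2(\Omega),\qquad j(y_0)\in L^1(\Omega).
$$

**PROPOSITION 1** ([1, Proposition 1 and (2.15)]). *For each $u\in L^2(\Sigma)$, problem (1.1) has a unique variational solution $(y_u,w_u)$ with $y_u\in L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$ and $w_u\in L^2(\Sigma)$. Moreover, $\|w_u\|_\Sigma\le C(1+\|u\|_\Sigma)$.*

Set

$$
\begin{aligned}
W&=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)),\\
X&=L^2(\mathbb R;H^1(\Omega))\cap H^{1/2}(\mathbb R;L^2(\Omega)),\\
Z&=L^2(\mathbb R;H^{1/2}(\Gamma))\cap H^{1/4}(\mathbb R;L^2(\Gamma)).
\end{aligned}
$$

By [11, Chapters 1 and 4], we have $[H^1(\Omega),H^{-1}(\Omega)]_{1/2}=L^2(\Omega)$, and the trace maps $X$ continuously onto $Z$. In particular, $W$ embeds in $C([0,T];L^2(\Omega))$. By the Aubin–Lions lemma and (2.1), the maps $W\to L^2(Q)$ and $W\to L^2(\Sigma)$ are compact.

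Extend $v\in W$ by $S(-t)v(0)$ for $t<0$ and by $S(t-T)v(T)$ for $t>T$. Then multiply by a fixed smooth cutoff equal to $1$ on $[0,T]$. The resulting function $\bar v$ satisfies

$$
\|\bar v\|_X+\|\bar v|_{\Gamma\times\mathbb R}\|_Z\le C\|v\|_W.\tag{2.2}
$$

With its Gagliardo norm, $Z$ is a regular Dirichlet space on $\Gamma\times\mathbb R$. We need two facts from [8, §§2.1–2.2].

**(C1)** Each $\psi\in Z$ has a quasi-continuous representative $\tilde\psi$, which is finite and unique up to sets of capacity zero.

**(C2)** Suppose that a positive Radon measure $\varkappa$ satisfies $\int|\psi|\,d\varkappa\le C\|\psi\|_Z$ for $\psi\in Z\cap C_c$. Then $\varkappa$ vanishes on sets of capacity zero, and $\int|\tilde\psi|\,d\varkappa\le C\|\psi\|_Z$ for all $\psi\in Z$.

For $v\in W$, we write $\tilde v$ for the quasi-continuous representative of the trace of $\bar v$. Scaling a cutoff in time shows that each slice $\Gamma\times\{t\}$ has capacity zero.

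Let $h\in L^2(Q)$ and let $\mu$ be a bounded measure on $\Sigma$. We say that $p\in W$ solves

$$
-p_t+Ap=h\ \text{ in }Q,\qquad \frac{\partial p}{\partial\nu}+\mu=0\ \text{ on }\Sigma\tag{2.3}
$$

if, for every $\Psi\in C^1(\overline Q)$,

$$
\int_Qp\Psi_t+\int_0^Ta(p,\Psi)\,dt+\int_\Sigma\Psi\,d\mu
=\int_Qh\Psi+(p(T),\Psi(T))-(p(0),\Psi(0)).\tag{2.4}
$$

**PROPOSITION 2.** *Let $0\le m\in L^\infty(\Sigma)$, and let $p$ solve (2.3) with $\mu=mp$. Then*

$$
\|p\|_W\le C(\|h\|_Q+\|p(T)\|)
$$

*and*

$$
\int_\Sigma m|p||\psi|\le C(\|h\|_Q+\|p(T)\|)\,\|\psi\|_Z\qquad(\psi\in Z),\tag{2.5}
$$

*where $C$ does not depend on $m$.*

*Proof.* Since $m\ge0$, the energy estimate bounds $p$ in $L^2(0,T;H^1(\Omega))$ uniformly in $m$. The interior equation then bounds $p_t$ in $L^2(0,T;H^{-1}(\Omega))$.

By the maximum principle, $|p|$ is dominated by the solution with data $|h|$ and $|p(T)|$. So we may assume $p\ge0$ in proving (2.5).

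On the two half-lines outside $[0,T]$, the derivative $\bar p_t$ is bounded in $L^2((H^1(\Omega))')$ by $C\|p\|_W$. Integrating by parts there, we obtain from (2.4), for $\Psi\in C_c^\infty(\overline\Omega\times\mathbb R)$,

$$
\int_\Sigma mp\Psi=\int_Qh\Psi-\int_0^Ta(p,\Psi)\,dt-\int_{\mathbb R}(\bar p,\Psi_t)\,dt-\int_{\mathbb R\setminus[0,T]}\langle\bar p_t,\Psi\rangle\,dt .
$$

By Plancherel's theorem, the third term on the right is bounded by $C\|\bar p\|_X\|\Psi\|_X$. Hence

$$
\int_\Sigma mp\Psi\le C(\|h\|_Q+\|p\|_W)\|\Psi\|_X,
$$

and by density this holds for all $\Psi\in X$. Now take a lifting $\Psi$ of $|\psi|$ with $\|\Psi\|_X\le C\|\psi\|_Z$. ∎

## 3. THE MAIN RESULTS

The cost to be minimized over $L^2(\Sigma)$ is

$$
J(u)=\frac12\int_Q\ell\,(y_u-y_d)^2+G(u)+\varphi(y_u(T)).\tag{3.1}
$$

Here $\ell\in L^\infty(Q)$, $y_d\in L^2(Q)$, the function $\varphi:L^2(\Omega)\to\mathbb R$ is convex and continuous, and $G:L^2(\Sigma)\to(-\infty,+\infty]$ is convex and lower semicontinuous. This includes the functionals $G(u)=\int_\Sigma g(\sigma,u)$ of [1], for which $p\in\partial G(u)$ means $p\in\partial g(\sigma,u)$ a.e.

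Let $u^*$ be a local minimizer of $J$ in $L^2(\Sigma)$ with $J(u^*)<\infty$. Let $(y^*,w^*)$ be the corresponding solution of (1.1).

For $(r,w)\in\beta$, define

$$
d_-(r,w)=\liminf\frac{w'-w}{r'-r},\qquad d_+(r,w)=\limsup\frac{w'-w}{r'-r}.
$$

The limits are taken as $r'\to r$ over $(r',w')\in\beta\setminus\{(r,w)\}$, and vertical chords have slope $+\infty$. For a locally Lipschitz function, $[d_-,d_+]$ is contained in Clarke's gradient. It reduces to $\{\beta'(r)\}$ at every point of differentiability.

Let $\mathcal R$ be the open set of points having a neighbourhood in $\mathbb R$ on which $\beta$ is defined, single-valued and Lipschitz.

**THEOREM 1.** *Assume that $D(\beta)$ is an open interval on which $\beta$ is locally Lipschitz. At each finite endpoint $r_*$ of $D(\beta)$, if there is one, assume that*

$$
\int\Big(\frac{|\beta(r)|}{|r-r_*|}\Big)^{1/2}dr\quad\text{diverges at }r_*.\tag{3.2}
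$$

*Then there are $p\in W$ with $\partial p/\partial\nu\in L^1(\Sigma)$ and a measurable function $m$ such that*

$$
p_t-Ap=\ell(y^*-y_d)\ \text{ in }Q,\qquad -p(T)\in\partial\varphi(y^*(T)),\tag{3.3}
$$

$$
p|_\Sigma\in\partial G(u^*),\tag{3.4}
$$

$$
\frac{\partial p}{\partial\nu}+mp=0,\qquad d_-(y^*,w^*)\le m\le d_+(y^*,w^*)\quad\text{a.e. on }\Sigma.\tag{3.5}
$$

In particular, the theorem applies to every nondecreasing locally Lipschitz function on $\mathbb R$.

It sharpens [1, Theorem 1] even for globally Lipschitz laws. For example, let $\beta(r)=\int_0^r1_E$, where $E$ and its complement meet every interval in positive measure. Clarke's gradient is $[0,1]$ everywhere, whereas $d_-=d_+$ for almost every $r$.

**THEOREM 2.** *Let $\beta$ be any maximal monotone graph. There is $p\in W$ satisfying (3.3) and (3.4) for which $\mu=-\partial p/\partial\nu$ is a bounded measure on $\Sigma$ with the following properties.*

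(i) *The measure $|\mu|$ vanishes on sets of capacity zero, and $\int|\tilde\psi|\,d|\mu|\le C\|\psi\|_Z$ for all $\psi\in Z$.*

(ii) *On $\{\tilde y^*\in\mathcal R\}$, the measure $\mu$ is absolutely continuous with density $mp$, where $d_-(y^*,w^*)\le m\le d_+(y^*,w^*)$.*

(iii) *As measures on $\Sigma$, we have $\tilde p\,\mu\ge d_-(y^*,w^*)\,p^2\,d\sigma\,dt$, with the convention $\infty\cdot0=0$.*

For the Signorini graph $\beta=\partial I_{[0,\infty)}$, this gives

$$
|\mu|(\{\tilde y^*>0\})=0,\qquad pw^*=0\ \text{a.e.},\qquad \tilde p\,\mu\ge0.
$$

In [1, Theorem 2], only the absolutely continuous part of $\mu$ is asserted to vanish on $\{y^*>0\}$. The final remark of [1] treats the whole measure under a compactness assumption in $C(\overline Q)$.

**THEOREM 3.** *Suppose that $D(\beta)$ has more than one point and that one of the following holds:*

(a) *$\mathcal R\ne D(\beta)$;*

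(b) *$D(\beta)$ has a finite endpoint $r_*\notin D(\beta)$ near which $|\beta(r)|\le C|r-r_*|^{-\alpha}$, for some $\alpha\in(0,1)$.*

*Then, for every $\Omega$, $A$ and $T$, there are admissible data, with $G$ finite and strongly convex, such that $J$ has a unique minimizer but no $p\in W$ with $\partial p/\partial\nu\in L^1(\Sigma)$ satisfies (3.3) and (3.5). This remains true if $m=+\infty$ is allowed and the equation in (3.5) is read there as $p=0$.*

**COROLLARY.** *If $D(\beta)=\mathbb R$, the conclusion of Theorem 1 holds for all data if and only if $\beta$ is locally Lipschitz. For $\beta(r)=-r^{-\alpha}$ on $(0,\infty)$, with $\alpha>0$, it holds for all data if and only if $\alpha\ge1$.*

*Remarks.* 1°. Some endpoint singularities satisfy neither (3.2) nor (b), for instance $-1/(r|\log r|^3)$ at $r=0$. We do not decide these cases.

2°. In [1], $p_t$ is also listed as an element of $L^2(0,T;(H^1(\Omega))')$. By (3.3), the distribution $p_t$ on $Q$ is the restriction of such an element. We do not claim the stronger property in which this functional includes the boundary term. The estimates (4.17)–(4.18) of [1] control that term only in $L^1(\Sigma)$.

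## 4. THE APPROXIMATING PROCESS

In this section $\beta$ is arbitrary. We approximate the adjoint coefficient by slopes of chords of $\beta$ issuing from $(y^*,w^*)$.

Replacing $\varphi$ by its infimal convolution with a large multiple of the norm does not change it near $y^*(T)$. We may therefore assume that $\varphi$ is globally Lipschitz. Its Moreau regularizations then satisfy

$$
0\le\varphi-\varphi_\varepsilon\le C\varepsilon,\qquad \|\nabla\varphi_\varepsilon\|\le C.
$$

Fix a closed ball $\mathcal U$ centred at $u^*$ on which $u^*$ minimizes $J$.

Let $0<\varepsilon<1$, and let $\beta_\varepsilon$ be the Yosida approximation of $\beta$. Suppressing the variable $(\sigma,t)$, put

$$
B_\varepsilon(s)=\beta_\varepsilon(y^*+\varepsilon w^*+s)-w^*.
$$

This function is nondecreasing and $1/\varepsilon$-Lipschitz. It vanishes at $s=0$ and satisfies

$$
w^*+B_\varepsilon(s)\in\beta\big(y^*+s-\varepsilon B_\varepsilon(s)\big).\tag{4.1}
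$$

Set $M_\varepsilon(s)=B_\varepsilon(s)/s$ for $|s|\ge\varepsilon^2$, and interpolate affinely on $[-\varepsilon^2,\varepsilon^2]$. Then $M_\varepsilon$ is a Carathéodory function with

$$
0\le M_\varepsilon\le1/\varepsilon,\qquad |B_\varepsilon(s)-sM_\varepsilon(s)|\le\varepsilon.\tag{4.2}
$$

For $u\in\mathcal U$, let $z=z_u$ solve the monotone Lipschitz problem

$$
z_t+Az=0,\qquad \frac{\partial z}{\partial\nu}+B_\varepsilon(z)=u-u^*,\qquad z(0)=0 .
$$

The energy estimate gives $\|z_u-z_v\|_W\le C\|u-v\|_\Sigma$, and $z_{u^*}=0$.

Put $e=z-(y_u-y^*)$ and $\omega=w_u-w^*$. By (4.1) and monotonicity,

$$
(B_\varepsilon(z)-\omega)e\ge\varepsilon B_\varepsilon(z)(B_\varepsilon(z)-\omega)\ge-\varepsilon\omega^2/4 .
$$

The energy estimate for $e$ and Proposition 1 now yield

$$
\|z_u-(y_u-y^*)\|_W\le C\varepsilon^{1/2}\qquad(u\in\mathcal U).\tag{4.3}
$$

Finally, let $p_u$ solve (2.3) with

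$$
h=-\ell(y^*-y_d),\qquad \mu=M_\varepsilon(z_u)p_u,\qquad p_u(T)=-\nabla\varphi_\varepsilon(y^*(T)+z_u(T)).
$$

By Proposition 2, $\|p_u\|_W\le C$ uniformly in $u$ and $\varepsilon$.

**LEMMA 1.** *Let $\lambda=\varepsilon^{1/4}$. For small $\varepsilon$ there is $u\in\mathcal U$ such that*

$$
p_u|_\Sigma-\lambda^{-1}(u-u^*)\in\partial G(u),\qquad \|u-u^*\|_\Sigma\le C\lambda^{3/2}.\tag{4.4}
$$

*Proof.* The map $u\mapsto p_u|_\Sigma$ has relatively compact range in $L^2(\Sigma)$. It is also continuous: if $u_i\to u$, then $M_\varepsilon(z_{u_i})\to M_\varepsilon(z_u)$ boundedly and in measure, and the energy estimate applies to $p_{u_i}-p_u$.

Hence the map

$$
\mathcal T(u)=(I+\lambda\partial G)^{-1}(u^*+\lambda p_u|_\Sigma)
$$

is continuous and compact. Moreover,

$$
\|\mathcal T(u)-u^*\|_\Sigma\le C\lambda+\|(I+\lambda\partial G)^{-1}u^*-u^*\|_\Sigma .
$$

The right side tends to zero because $G(u^*)<\infty$. For small $\varepsilon$, Schauder's theorem therefore gives a fixed point $u\in\mathcal U$. This is the inclusion in (4.4), and it implies

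$$
G(u)-G(u^*)\le\int_\Sigma p_u(u-u^*)-\lambda^{-1}\|u-u^*\|_\Sigma^2 .\tag{4.5}
$$

Testing the equations for $z=z_u$ and $p_u$ against each other gives

$$
\int_Qhz+(p_u(T),z(T))=\int_\Sigma p_u\big(u-u^*-B_\varepsilon(z)+zM_\varepsilon(z)\big).
$$

By convexity of $\varphi_\varepsilon$, together with (4.2) and (4.3), we obtain

$$
\begin{aligned}
(J-G)(u)-(J-G)(u^*)
&\le-\int_Qhz-(p_u(T),z(T))+C\|u-u^*\|_\Sigma^2+C\varepsilon^{1/2}\\
&\le-\int_\Sigma p_u(u-u^*)+C\|u-u^*\|_\Sigma^2+C\lambda^2 .
\end{aligned}
$$

Add (4.5) and use $J(u)\ge J(u^*)$. This gives $(\lambda^{-1}-C)\|u-u^*\|_\Sigma^2\le C\lambda^2$. ∎

Take $\varepsilon_k\to0$. Let $u_k,z_k,p_k$ be given by Lemma 1, and put $m_k=M_{\varepsilon_k}(z_k)$. Along a subsequence:

- $z_k\to0$ in $W$ and a.e. on $\Sigma$;
- $p_k\to p$ weakly in $W$, strongly in $L^2(Q)$ and $L^2(\Sigma)$, and a.e. on $\Sigma$;
- $m_kp_k\to\mu$ weak-star as measures on $\overline\Sigma$.

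The last assertion uses (2.5) with $\psi=1$ on $\Sigma$.

By (4.4) and the closedness of $\partial G$, condition (3.4) holds. Also,

$$
-p_k(T)\in\partial\varphi\big(y^*(T)+z_k(T)+\varepsilon_kp_k(T)\big).
$$

The argument on the right converges strongly and $p_k(T)$ converges weakly, so $-p(T)\in\partial\varphi(y^*(T))$.

Estimate (2.5) passes to $|\mu|$ for continuous $\psi$. Hence (C2) gives

$$
\int|\tilde\psi|\,d|\mu|\le C\|\psi\|_Z\qquad(\psi\in Z),\tag{4.6}
$$

and $|\mu|$ vanishes on sets of capacity zero, including $\Gamma\times\{0,T\}$. Passing to the limit in (2.4), we obtain (3.3) with $\partial p/\partial\nu=-\mu$. By (2.5), (4.6) and density,

$$
\int_\Sigma m_kp_k\psi\longrightarrow\int_\Sigma\tilde\psi\,d\mu\qquad\text{for every }\psi\in Z.\tag{4.7}
$$

By (4.1), for $s\ne0$ we have $B_\varepsilon(s)/s=\kappa/(1+\varepsilon\kappa)$. Here $\kappa\in[0,\infty]$ is the slope of a chord of $\beta$ from $(y^*,w^*)$ whose horizontal length is at most $|s|$. Each value of $m_k$ is a convex combination of such quotients with $|s|\le\max(|z_k|,\varepsilon_k^2)$. Consequently,

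$$
d_-(y^*,w^*)\le\liminf m_k\le\limsup m_k\le d_+(y^*,w^*)\quad\text{a.e.}\tag{4.8}
$$

**LEMMA 2.** *The measure $\mu$ has property* (ii) *of Theorem 2.*

*Proof.* Let $\chi\in C_c^\infty(\mathcal R)$. Choose $\rho>0$ so that $\beta$ is Lipschitz on the intervals $[r-\rho,r+\rho]$, $r\in\operatorname{supp}\chi$, with a common constant.

On $\{y^*\in\operatorname{supp}\chi\}$, the functions $m_k1_{\{|z_k|\le\rho\}}$ are then uniformly bounded for large $k$. A subsequence converges weak-star there to a function $m$. By (4.8) and Fatou's lemma, $m$ lies between $d_-$ and $d_+$.

The remaining part of the multiplier tends to zero, since (2.5) and (2.2) give

$$
\int_{\{|z_k|>\rho\}}m_k|p_k|\le\frac1\rho\int_\Sigma m_k|p_k||z_k|\le\frac C\rho\|z_k\|_W\to0 .
$$

For $\phi\in C_c^\infty(\Sigma)$, the function $\phi\chi(y^*)$ belongs to $Z$ and has quasi-continuous representative $\phi\chi(\tilde y^*)$. Thus (4.7) gives

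$$
\chi(\tilde y^*)\,\mu=\chi(y^*)\,mp\,d\sigma\,dt.
$$

Exhausting $\mathcal R$ by compact sets proves the lemma. ∎

## 5. PROOF OF THEOREM 1

Here $\mathcal R=D(\beta)$. If this set is $\mathbb R$, the theorem follows from Lemma 2, because $\tilde y^*$ is finite $|\mu|$-a.e. In the general case it suffices, by symmetry, to prove that

$$
|\mu|(\{\tilde y^*\le r_*\})=0\tag{5.1}
$$

when $r_*$ is a finite left endpoint. We shall apply (4.6) to functions that are large on this set and bounded in $Z$.

*The test functions.* By maximality, $\beta(r)\to-\infty$ as $r\downarrow r_*$. Choose $\delta>0$ with $\beta(r_*+\delta)<0$, and put

$$
\xi_i=r_*+2^{-i}\delta,\qquad b_i=|\beta(\xi_i)|\quad(i\ge0),\qquad b_{-1}=0 .
$$

Let $\eta$ vanish on $[\xi_0,\infty)$, take the value $-b_{i-1}$ at $\xi_i$, and be affine between consecutive points $\xi_i$. Then $\eta$ is nondecreasing and $|\eta|\le|\beta|$ on $D(\beta)$.

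Define $\Phi(r)=\int_r^\infty\sqrt{\eta'}$. We have

$$
\begin{aligned}
\int_{r_*}^{\xi_0}\Big(\frac{|\beta(r)|}{r-r_*}\Big)^{1/2}dr
&\le C\sum_n2^{-n/2}b_n^{1/2}\\
&\le C\sum_n2^{-n/2}\sum_{i\le n}(b_i-b_{i-1})^{1/2}
\le C\lim_{n\to\infty}\Phi(\xi_n).
\end{aligned}
$$

Thus (3.2) implies $\Phi(\xi_n)\to\infty$.

The truncations $\eta_n(r)=\eta(\max(r,\xi_n))$ and $\Phi_n(r)=\Phi(\max(r,\xi_n))$ are bounded and Lipschitz. By the Cauchy–Schwarz inequality,

$$
\Phi_n^2\le\delta|\eta_n|,\qquad (\Phi_n(r)-\Phi_n(s))^2\le(r-s)(\eta_n(r)-\eta_n(s)).\tag{5.2}
$$

*Estimate in space.* Let $\zeta$ solve $\zeta_t+A_0\zeta=-a_0y^*$ with zero initial and boundary values. Then $v=y^*-\zeta$ satisfies

$$
v_t+A_0v=0,\qquad v(0)=y_0,\qquad v|_\Sigma=y^*|_\Sigma,\qquad \partial v/\partial\nu\in L^2(\Sigma).
$$

The primitive $j_n(r)=\int_{\xi_0}^r\eta_n$ satisfies $0\le j_n\le(j-j(\xi_0))^+$. Testing with $\eta_n(v)$ gives

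$$
c\int_Q|\nabla\Phi_n(v)|^2\le\int_\Omega j_n(y_0)+\Big\|\frac{\partial v}{\partial\nu}\Big\|_\Sigma\|w^*\|_\Sigma\le C.
$$

Also, $\Phi_n(y^*)^2\le\delta|w^*|$ on $\Sigma$. Hence $\Phi_n(y^*)$ is bounded in $L^2(0,T;H^{1/2}(\Gamma))$.

*Estimate in time.* Let $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$. The function $V=\chi v$ solves

$$
V_t+A_0V+V=h_1,\qquad \partial V/\partial\nu=h_2
$$

for all $t\in\mathbb R$, with square integrable $h_1,h_2$. Take the Fourier transform in time, and put

$$
\rho=(1+|\tau|)^{1/2},\qquad E^2=\rho^2\|\hat V\|^2+\|\hat V\|_1^2.
$$

Testing with $\hat V$, and using (2.1), we get

$$
E^2\le C(\|\hat h_1\|\|\hat V\|+\|\hat h_2\|_\Gamma\|\hat V\|_\Gamma),\qquad \|\hat V\|+\|\hat V\|_\Gamma\le C\rho^{-1/2}E .
$$

Therefore $\rho\|\hat V\|_\Gamma\le C(\|\hat h_1\|+\|\hat h_2\|_\Gamma)$. It follows that

$$
Y=\chi\,(y^*|_\Sigma-\xi_0)\in H^{1/2}(\mathbb R;L^2(\Gamma)).
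$$

The function $\eta_n(\xi_0+Y)$ vanishes outside $\Sigma$, and on $\Sigma$ its modulus is at most $|\eta_n(y^*)|\le|w^*|$. Apply (5.2) inside the Gagliardo integral and then use Plancherel's theorem. This is the Stroock–Varopoulos argument, and it gives

$$
\begin{aligned}
[\Phi_n(\xi_0+Y)]^2_{H^{1/4}(\mathbb R;L^2(\Gamma))}
&\le C\int_{\mathbb R}|\tau|^{1/2}\|\hat Y\|_\Gamma\,\big\|\widehat{\eta_n(\xi_0+Y)}\big\|_\Gamma\,d\tau\\
&\le C\|Y\|_{H^{1/2}(\mathbb R;L^2(\Gamma))}\|w^*\|_\Sigma .
\end{aligned}
$$

*Conclusion.* Given $0\le\chi_1\in C_c^\infty(0,T)$, choose $\chi=1$ on its support. The two estimates show that $\chi_1\Phi_n(y^*)$ is bounded in $Z$. By (4.6),

$$
\Phi(\xi_n)\int_{\{\tilde y^*\le r_*\}}\chi_1\,d|\mu|\le C.
$$

Letting $n\to\infty$ proves (5.1). Lemma 2 now gives $\mu\in L^1(\Sigma)$ and (3.5). ∎

## 6. PROOF OF THEOREM 2

After Section 4, only (iii) remains. Let $0\le\phi\in C_c^\infty(\overline\Omega\times(0,T))$.

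By (4.6) and density, (2.4) extends to every $\Psi\in X$ whose support in time is a compact subset of $(0,T)$. The first term is then the $H^{1/2}$–$H^{-1/2}$ pairing in time. For $\Psi=\phi p$, this pairing equals $\frac12\int_Q\phi_tp^2$, as one sees by approximating $\bar p$ in $X$ by smooth functions. Hence

$$
\int_\Sigma\phi\tilde p\,d\mu=\int_Q\big(h\phi p-\tfrac12\phi_tp^2\big)-\int_0^Ta(p,\phi p)\,dt .
$$

The same identity holds for $p_k$ and $m_kp_k$. The term $\int_Q\phi\sum a_{ij}(p_k)_{x_i}(p_k)_{x_j}$ is weakly lower semicontinuous, and all other terms on the right converge. Using (4.8) and Fatou's lemma, we conclude that

$$
\int_\Sigma\phi\tilde p\,d\mu\ge\limsup_k\int_\Sigma\phi\,m_kp_k^2\ge\int_\Sigma\phi\,d_-(y^*,w^*)\,p^2 .\qquad ∎
$$

## 7. PROOF OF THEOREM 3

We construct a state that rests at steep points of $\beta$ during short time intervals accumulating on a Cantor set. These intervals force the adjoint state to vanish in the mean on the Cantor set. The integrable flux allowed by (3.5) will be too small to produce this effect.

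**LEMMA 3.** *After replacing $\beta$ by $-\beta(-\,\cdot)$ if necessary, there are $r_*\in\mathbb R$, $\delta>0$ and $\alpha\in(0,1)$ with $(r_*,r_*+\delta]\subset D(\beta)$ and*

$$
|w|\le C(r-r_*)^{-\alpha}\qquad(r_*<r\le r_*+\delta,\ w\in\beta(r)).\tag{7.1}
$$

*There are also points $(r_n,w_n)\in\beta$, defined for large $n$, such that*

$$
r_n\ge r_*,\qquad d_-(r_n,w_n)\ge2^n,\qquad \sum_n\big(2^n(r_n-r_*)^2+2^{-n}w_n^2\big)<\infty.\tag{7.2}
$$

*Proof.* Suppose first that $\beta$ is multivalued at some $r_*$. After reflection, $r_*$ is not the right endpoint of $D(\beta)$. Take $r_n=r_*$, and let $w_n$ be a fixed interior point of $\beta(r_*)$. Then $d_-(r_n,w_n)=\infty$, and $\beta$ is bounded immediately to the right of $r_*$.

Otherwise, $\beta$ is continuous on an open interval. If a chord has slope greater than $b$, then the interval beneath it contains a point where $\beta$ has a derivative, finite or infinite, greater than $b$. Indeed, by de la Vallée Poussin's theorem [14, Chapter IV], the singular part of $d\beta$ is carried by the points where $\beta'=+\infty$.

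In case (a), after reflection, there is $r_*\in D(\beta)$ such that $\beta$ is not Lipschitz on any interval $[r_*,r_*+2^{-n}]$. Choose $r_n$ in this interval with $\beta'(r_n)\ge2^n$.

In case (b), let $r_*$ be the left endpoint. For large $b$, the function $\beta$ rises from $-2b$ to $-b$ within $(r_*,r_*+Cb^{-1/\alpha}]$. At some point of this rise, its derivative is at least $cb^{1+1/\alpha}$. Take $b=C_12^{n\alpha/(1+\alpha)}$ with $C_1$ large. Both summands in (7.2) are then $O(2^{-n(1-\alpha)/(1+\alpha)})$. ∎

### 7.1. Construction of the data

Put $\gamma=1/(3+\alpha)$. Since $2\gamma>1/2$, we can fix $\vartheta\in(1/4,1/3)$ with $2\vartheta^{2\gamma}<1$. We shall choose a small number $L<\min(1,T/2)$, and then a large integer $n_0$. The constants $c,C$ below depend on neither.

Let $K=\bigcap K_n$ be the symmetric Cantor set of ratio $\vartheta$ in $K_0=[T-L,T]$. The set $K_n$ is the union of a family $\mathcal I_n$ of $2^n$ closed intervals of length $L_n=L\vartheta^n$. Denote the central gap of $I\in\mathcal I_n$ by $U_I$.

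For $I\in\mathcal I_n$ with $n\ge n_0$, let $H_I$ be the closed interval concentric with $I$ of length $L4^{-n}$. For large $n_0$, its concentric dilate $5H_I$ lies in $U_I$. Let $\chi_I$ be the trapezoidal function equal to $1$ on $H_I$ and to $0$ outside $3H_I$.

Define

$$
E=K\cup\bigcup_IH_I,\qquad d(t)=\min(\operatorname{dist}(t,E),L),
$$

$$
\theta(t)=r_*+d(t)^\gamma+\sum_{n\ge n_0}\sum_{I\in\mathcal I_n}(r_n-r_*)\chi_I(t).
$$

For small $L$ and large $n_0$, we have $r_*\le\theta\le r_*+\delta$. Outside $[T-2L,T+L]$, the function $\theta$ equals the constant $y_0:=r_*+L^\gamma$.

The components $\Delta$ of $K_0\setminus E$ satisfy

$$
\sum_\Delta|\Delta|^{2\gamma}\le2\sum_n2^nL_n^{2\gamma}\le CL^{2\gamma}.\tag{7.3}
$$

The $H^{1/2}(\mathbb R)$ seminorm is invariant under dilations, and it is finite for $(\min(t,1-t))_+^\gamma$. For functions vanishing outside pairwise disjoint intervals, the squared seminorm of the sum is at most twice the sum of the squared seminorms. Hence (7.2) and (7.3) give

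$$
\theta-y_0\in H^{1/2}(\mathbb R).
$$

Set $w^*=w_n$ on $H_I$ for $I\in\mathcal I_n$. Off $E$, let $w^*$ be the element of least modulus in $\beta(\theta)$. By (7.1),

$$
\int_\Delta|w^*|^2\le C|\Delta|^{1-2\alpha\gamma}\le C|\Delta|^{2\gamma}.
$$

Likewise, $w^*$ is square integrable on $(0,T-L)$. The intervals $H_I$ contribute $L\sum2^{-n}w_n^2$, and $K$ is null. Thus $w^*\in L^2(0,T)$ and $w^*\in\beta(\theta)$ a.e.

Next we extend $\theta$ to a state. For $\tau\in\mathbb R$, let $e_\tau$ solve

$$
(1+i\tau+A_0)e_\tau=0,\qquad e_\tau|_\Gamma=1,
$$

and put $\rho=(1+|\tau|)^{1/2}$. Take a smooth cutoff $b_\tau$ equal to $1$ on $\Gamma$ and supported in a layer of width $c/\rho$, so that $\|b_\tau\|_k\le C\rho^{k-1/2}$ for $k=0,1,2$. The Dirichlet resolvent estimates give

$$
\|e_\tau-b_\tau\|_k\le C\rho^{k-2}\|(1+i\tau+A_0)b_\tau\|\le C\rho^{k-1/2}.
$$

By (2.1), it follows that $\|\partial e_\tau/\partial\nu\|_\Gamma\le C\rho$.

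Define $v$ by $\hat v(\tau)=\widehat{(\theta-y_0)}(\tau)\,e_\tau$. Then $v\in L^2(\mathbb R;H^1(\Omega))$ solves $v_t+A_0v+v=0$, has trace $\theta-y_0$, and has a square integrable conormal derivative. On $(-\infty,T-2L)$, the norm $\|v(t)\|$ is nonincreasing and square integrable, so it vanishes.

Let $\zeta$ solve $\zeta_t+A\zeta=v-a_0(y_0+v)$ with zero initial and boundary values. Put

$$
y^*=y_0+v+\zeta,\qquad f=\frac{\partial y^*}{\partial\nu}+w^*\in L^2(\Sigma).
$$

Then $(y^*,w^*)$ solves (1.1) for $u^*=0$, and $y^*=\theta$ on $\Sigma$.

With $\kappa=e^{T\|a_0\|_\infty}$, choose

$$
\ell=1,\qquad y_d=y^*,\qquad \varphi(y)=-\int_\Omega y,\qquad G(u)=\int_\Sigma\big(\kappa|u|+\tfrac12u^2\big).
$$

Testing the equation for $y_u-y^*$ with approximations of its sign gives

$$
\|y_u(T)-y^*(T)\|_{L^1(\Omega)}\le\kappa\|u\|_{L^1(\Sigma)}.
$$

Therefore $J(u)-J(0)\ge\frac12\|u\|_\Sigma^2$, and $0$ is the unique minimizer.

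### 7.2. Estimates for an adjoint state

Suppose that $p\in W$ and $\mu=-\partial p/\partial\nu\in L^1(\Sigma)$ satisfy (3.3) and (3.5), with $m=\infty$ allowed. Then $h=0$, $p(T)=1$ and $\mu p\ge0$. Put

$$
q(t)=\int_\Gamma p(\sigma,t)\,d\sigma,\qquad F(t)=\int_\Gamma\mu(\sigma,t)\,d\sigma .
$$

**LEMMA 4.** *We have $p\ge0$, $\mu\ge0$ and $\|p\|_W+\|q\|_{H^{1/4}(0,T)}\le C$. For almost all $0<t<s<T$,*

$$
c-C\int_t^T\frac{F(\tau)}{\sqrt{\tau-t}}\,d\tau\le q(t)\le C,\tag{7.4}
$$

$$
c\int_t^s\frac{F(\tau)}{\sqrt{\tau-t}}\,d\tau\le q(s)+C(s-t)^{1/4}\|p(s)\|_1 .\tag{7.5}
$$

*Proof.* Since $\mu\in L^1(\Sigma)$, identity (2.4) holds for bounded $\Psi\in H^1(Q)$, and also on subintervals of time.

Let $\Lambda$ be convex, with $\Lambda(0)=0$ and with $\Lambda'$ bounded and Lipschitz. Let $\phi\in C^1(\overline Q)$. Taking Steklov averages and passing to the limit gives

$$
\begin{aligned}
\int_\Omega(\phi\Lambda(p))(t)
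+\int_t^T\Big[\int_\Omega\phi_t\Lambda(p)+a(p,\phi\Lambda'(p))+\int_\Gamma\mu\phi\Lambda'(p)\Big]
=\Lambda(1)\int_\Omega\phi(T).
\end{aligned}
$$

We make three choices.

1. Take $\phi=1$ and $\Lambda'(r)=\max(-k,\min(r,0))$. Letting $k\to\infty$ and applying Gronwall's lemma gives $p\ge0$.
2. Take $\phi=1$ and $\Lambda'(r)=\min(r^+,k)$. The same argument gives the energy bound. Hence $\|p\|_W\le C$, and (2.2) bounds $q$ in $H^{1/4}$.
3. Take $\phi\ge0$ and $\Lambda'(r)=-(1-r^+/\epsilon)^+$. Discard the nonnegative term containing $\Lambda''$ and let $\epsilon\to0$. Since $|\Lambda(p)|\le\epsilon$ and $\nabla p=0$ a.e. on $\{p=0\}\subset Q$, we obtain $\int_{\Sigma\cap\{p=0\}}\mu\phi\ge0$.

Together with $\mu p\ge0$, the last inequality proves $\mu\ge0$.

The kernel $P(t,x,x')$ of $S(t)$ is continuous up to the boundary. For $0<t\le T$, it is bounded above and below by expressions of the form $Ct^{-N/2}e^{-c|x-x'|^2/t}$; see [9, Chapter 3]. The coefficient $a_0$ changes these bounds by at most the factor $\kappa$. Consequently, $k(t,x)=\int_\Gamma P(t,x,\sigma)\,d\sigma$ satisfies

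$$
k(t,\cdot)\le Ct^{-1/2}\ \text{ on }\overline\Omega,\qquad k(t,\cdot)\ge ct^{-1/2}\ \text{ on }\Gamma.
$$

For $\phi\in C_c^\infty(0,s)$, the function $\Psi(x,\tau)=\int_0^\tau k(\tau-t,x)\phi(t)\,dt$ solves the forward Neumann problem with flux $\phi$ and zero initial value. It is continuous, bounded and in $H^1(Q)$. Using it in (2.4) on $(0,s)$ gives, for almost every $t<s$,

$$
q(t)+\int_t^s\!\!\int_\Gamma k(\tau-t,\sigma)\mu(\sigma,\tau)\,d\sigma\,d\tau=\int_\Gamma S(s-t)p(s)\,d\sigma .
$$

For $s=T$ this yields (7.4), because $\kappa^{-1}\le S(r)1\le\kappa$.

For (7.5), combine (2.1) with the estimates $\|S(r)v-v\|\le Cr^{1/2}\|v\|_1$ and $\|S(r)v\|_1\le C\|v\|_1$. This gives $\|S(r)v-v\|_\Gamma\le Cr^{1/4}\|v\|_1$, and (7.5) follows. ∎

### 7.3. The contradiction

Write $q_B$ for the mean of $q$ over a set $B$, and $[q]_I$ for its $H^{1/4}$ seminorm on an interval $I$. The scale-invariant inequality $\|q-q_I\|_{L^4(I)}\le C[q]_I$ implies

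$$
|q_B-q_I|\le C|B|^{-1/4}[q]_I\qquad(B\subset I,\ |B|>0).\tag{7.6}
$$

Put

$$
\bar q_n=q_{K_n},\qquad \epsilon_n=2^{-n/2}L_n^{-1/4}=L^{-1/4}(4\vartheta)^{-n/4}.
$$

The numbers $\epsilon_n$ decrease geometrically. In what follows, sums over $I$ run through $\mathcal I_n$.

*The means $\bar q_n$ tend to zero.* By (7.6) and the Cauchy–Schwarz inequality,

$$
|\bar q_{n+1}-\bar q_n|+\Big|\bar q_n-2^{-n}\sum_Iq_{U_I}\Big|\le C2^{-n}L_n^{-1/4}\sum_I[q]_I\le C\epsilon_n .\tag{7.7}
$$

The gaps of all generations are disjoint, so the sum of $[q]_{U_I}^2$ over all of them is finite. Hence

$$
2^{-n}\sum_I|q_{U_I}-q_{H_I}|\le CL^{-1/4}\Big(\sum_I[q]_{U_I}^2\Big)^{1/2}\to0 .
$$

On $\Gamma\times H_I$, conditions (3.5) and (7.2) give $\mu\ge2^np$. This also holds where $m=\infty$, since there $p=0$ and $\mu\ge0$. Since $F\in L^1(0,T)$, it follows that

$$
2^{-n}\sum_Iq_{H_I}\le L^{-1}\sum_I\int_{H_I}F\to0 .
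$$

Thus $\bar q_n\to0$. Summing (7.7), we obtain

$$
\bar q_n\le C\epsilon_n.\tag{7.8}
$$

*The flux on $K_0$ is small.* Apply (7.5) with $t$ in the left component of $5H_I\setminus3H_I$. Average over $s$ in the right component of $I\setminus U_I$, whose length exceeds $L_n/4$. This gives

$$
\int_{3H_I}F\le CL^{1/2}2^{-n}\Big(q_I+L_n^{-1/4}\|p\|_{L^2(I;H^1(\Omega))}\Big).
$$

By (7.8) and the Cauchy–Schwarz inequality, the sum over $I\in\mathcal I_n$ is at most $CL^{1/2}\epsilon_n$.

For almost every other $t\in K_0$, we have $\theta(t)=r_*+d(t)^\gamma$, and $\beta$ is differentiable at this value. Hence (3.5) and (7.4) give

$$
F(t)\le C\beta'(r_*+d(t)^\gamma).
$$

For $0<s\le L/2$, a change of variables and (7.1) show that

$$
\int_s^{2s}\beta'(r_*+x^\gamma)\,dx\le Cs^{1-\gamma-\alpha\gamma}=Cs^{2\gamma}.
$$

Summing dyadically, each component $\Delta$ contributes at most $C|\Delta|^{2\gamma}$. With (7.3), we conclude that

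$$
\int_{K_0}F\le C\big(L^{2\gamma}+L^{1/2}\epsilon_{n_0}\big).\tag{7.9}
$$

*Conclusion.* For $i\le n$, an interval of length $2L_i$ contains at most a fraction $C2^{-i}$ of $K_n$. Therefore, uniformly in $\tau$ and $n$,

$$
\frac1{|K_n|}\int_{K_n}|\tau-t|^{-1/2}\,dt\le C\sum_{i\le n}2^{-i}L_i^{-1/2}\le CL^{-1/2}.
$$

Averaging (7.4) over $K_n$ and using (7.9), we find

$$
\bar q_n\ge c-C\big(L^{2\gamma-1/2}+\epsilon_{n_0}\big).
$$

Choose $L$ small and then $n_0$ large, so that the right side is at least $c/2$. These choices do not depend on $p$. This contradicts (7.8) and proves Theorem 3. ∎

The Corollary follows from Theorems 1 and 3, since $-r^{-\alpha}$ satisfies (3.2) for $\alpha\ge1$ and condition (b) for $\alpha<1$.

## REFERENCES

1. V. BARBU – Boundary control problems with nonlinear state equation, INCREST Preprint Series in Mathematics 23/1980; SIAM J. Control Optim. 20 (1982), 125–143. Theorem and formula numbers refer to the preprint.
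2. V. BARBU – *Optimal Control of Variational Inequalities*, Pitman, 1984.
3. E. CASAS – Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim. 35 (1997), 1297–1327.
4. E. CASAS and D. WACHSMUTH – A note on existence of solutions to control problems of semilinear partial differential equations, arXiv:2203.12996.
5. C. CHRISTOF – Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities, SIAM J. Control Optim. 57 (2019), 192–218.
6. C. CHRISTOF – Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities, arXiv:2406.03110.
7. D. CIORANESCU and F. MURAT – A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.
8. M. FUKUSHIMA, Y. OSHIMA and M. TAKEDA – *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter, 2011.
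9. P. GYRYA and L. SALOFF-COSTE – *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*, Astérisque 336, 2011.
10. J. JARUŠEK, M. KRBEC, M. RAO and J. SOKOŁOWSKI – Conical differentiability for evolution variational inequalities, J. Differential Equations 193 (2003), 131–146.
11. J.-L. LIONS and E. MAGENES – *Non-Homogeneous Boundary Value Problems and Applications*, vols. I and II, Springer, 1972.
12. L. ORSINA and A. C. PONCE – On the nonexistence of Green's function and failure of the strong maximum principle, arXiv:1808.07267.
13. J.-P. RAYMOND and H. ZIDANI – Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations, Appl. Math. Optim. 39 (1999), 143–177.
14. S. SAKS – *Theory of the Integral*, 2nd ed., Warsaw, 1937.
15. H. J. SUSSMANN – Generalized differentials, variational generators, and the maximum principle with state constraints, in *Nonlinear and Optimal Control Theory*, Lecture Notes in Math. 1932, Springer, 2008.
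16. D. TIBA – *Optimal Control of Nonsmooth Distributed Parameter Systems*, Lecture Notes in Math. 1459, Springer, 1990.
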